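# Compounding Dimension: Minimax Rates for Bellman–Whitney Endpoints from Logged Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many logged trajectories are needed to estimate the Bellman–Whitney interval, the identified set for a policy value under support holes and Bellman–Lipschitz closure. For $d$-dimensional states, the existing rate $n^{-1/(d+2)}$ per stage is conditional on accurate stagewise estimators. We instead assume regularity of the process that produces the data: the logged state–action chain is Lipschitz in the Wasserstein distance $W_p$, and each one-step law has $d$-dimensional lower mass bounds on its own support. We prove that stage $h$ then has worst-case effective dimension $p[(1+d/p)^h-1]$. For finite $p$, we determine the minimax endpoint risk up to constants independent of the sample size $n$ and the horizon $H$. For $p=1$, the exponent is $1/((d+1)^H+1)$, and the risk remains of order $H$ until $n$ is doubly exponential in $H$. The lower bound uses one known, time-homogeneous, contractive transition kernel, and models whose identified interval is a single point. It also applies to policy learning, even though the population action certificates identify an optimal policy.

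## 1. Introduction and Positioning

Smoothness allows an offline analysis to bound the value of actions that were never logged, by extrapolating from nearby points of the behavior support. Khan et al. (2024) made this sharp for one decision. Anonymous (2026), henceforth BW, did so for $H$ decisions through a backward recursion of Lipschitz envelopes. That recursion treats every point of the support as known, however little probability lies near it. Its statistical cost therefore depends on how much data the logging process delivers to the edge of its own support.

This paper determines that cost in the worst case. BW obtain endpoint error $\widetilde O(\sum_h n_h^{-1/(d+2)})$, provided that supports and Bellman targets can be estimated at the classical $d$-dimensional rates from $n_h$ effective samples. The usual sufficient condition for such rates is that a ball of radius $t$ centered on the support has mass at least of order $t^d$. We impose this condition on every one-step law of the logged chain, together with $W_p$-Lipschitz dependence on the current state and action.

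Our main finding is that the exponent $d$ compounds from one stage to the next. Put

$$\lambda=1+d/p,\qquad \beta_1=d,\qquad \beta_{h+1}=d+\lambda\beta_h. \tag{1.1}$$

Thus $\beta_h=p(\lambda^h-1)$ for finite $p$, and $\beta_h=dh$ for $p=\infty$. Under closure and these two one-step conditions, the minimax endpoint risk from $n$ trajectories is of order

$$\psi_{n,H}:=\sum_{h=1}^H\Big(\frac{\ell_n}{n}\Big)^{1/(\beta_h+2)},\qquad \ell_n:=\begin{cases}1,&d=1,\\ \log n,&d\ge2.\end{cases} \tag{1.2}$$

For scalar states and $W_1$-Lipschitz dynamics, horizons $1,2,3,4$ have rates $n^{-1/3},n^{-1/5},n^{-1/9},n^{-1/17}$.

**Contributions.** There are four results. First, the one-step conditions force every ball of radius $t$ centered on the stage-$h$ support to have mass at least $(c_0t)^{\beta_h}$. Second, an explicit *folding chain* attains all these exponents simultaneously. Third, we prove matching minimax bounds (1.2), uniformly in $H$ when $p<\infty$, with the lower bound holding at zero interval width. Fourth, the lower bound extends to learning a policy.

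**Positioning relative to prior work.** The closest lower bounds are BW's Theorem 6.3, for stagewise regression with full support, and the one-step bound of Khan et al. (2024). Both have exponent $1/(d+2)$. Ours is polynomially larger for every $H\ge2$. Tang et al. (2020) earlier introduced Lipschitz value iteration for deterministic models and bounded its interval length by the covering radius of the data. Horizon lower bounds for logged data include Li et al. (2015), Xiao et al. (2022) and, for partially observed models, Jajoo (2026). These are singly exponential and arise from rare action sequences. Mehrabi and Wager (2024) study weak overlap, whereas our target takes an unlogged action with probability $1/2$ at every stage.

Several ingredients have precedents. Our mass condition is a form of the standardness assumption from set estimation (Cuevas & Rodríguez-Casal, 2004). Regression at a point where the design has mass exponent $\beta$ has rate $n^{-1/(\beta+2)}$ (Gaïffas, 2005). Bounded additive noise is known to produce thin stationary tails at a support boundary (Tey et al., 2025). Our estimator combines Lipschitz value iteration with multiscale and bias-aware confidence bounds (Dümbgen & Spokoiny, 2001; Armstrong & Kolesár, 2021). The logarithm in our lower bound comes from the mixture argument of sup-norm testing (Lepski & Tsybakov, 2000). What is new here is the law (1.1), the chain attaining it, and the resulting rate.

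**Why holes change the horizon dependence.** If $\pi\le\omega\mu$ for a known behavior policy $\mu$, importance sampling has error at most $H\omega^{H/2}/\sqrt n$, which is only singly exponential. Under a hole, the value can be determined by boundary points that the target never approaches. In our example, logging a point within $t$ of such a boundary point requires having been within about $t^\lambda$ of it one step earlier.

**Organization.** Section 2 defines the model and Section 3 states the rate. Section 4 develops the geometry, Section 5 gives the two statistical bounds, and Section 6 treats control. The appendices contain complete proofs and two variants of the lower bound.

## 2. Setup and One-Step Regularity

Let $\mathcal S=[-1,1]^d$ with the sup norm, $\mathcal A=\{0,1\}$, and $\mathcal X=\mathcal S\times\mathcal A$ with metric
$$\mathsf d((s,a),(s',a'))=\|s-s'\|+\mathbb 1\{a\ne a'\}.$$
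Its diameter is $3$. Balls $B(x,t)$ are closed.

A model consists of an initial law $\nu$, transition kernels $P_h$, rewards $R_h\in[-1,1]$ with means $r_h$, and Markov behavior and target policies $\mu,\pi$. The learner knows $\nu$ and $\pi$ and observes $n\ge3$ independent trajectories generated by $\mu$. Let $\rho_h$ be the behavior law of $X_h=(S_h,A_h)$, let $C_h=\operatorname{supp}\rho_h$, and let $K_h(\cdot\mid x)$ be the behavior law of $X_{h+1}$ given $X_h=x$. Write $B_hv=r_h+P_hv$ and $(\mathsf A^\pi_hq)(s)=\sum_a\pi_h(a\mid s)q(s,a)$.

**Assumption 2.1 (Closure).** The function $r_H$ is 1-Lipschitz. For $h<H$, the function $B_h\mathsf A^\pi_{h+1}q$ is 1-Lipschitz on $\mathcal X$ whenever $q$ is.

This is BW's closure condition with unit radii. We impose it on all of $\mathcal X$, so that the true $Q_h^\pi$ is 1-Lipschitz. Starting from zero terminal values, their recursion is

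$$\overline Q_h(x)=\min_{y\in C_h}\{(B_h\overline V_{h+1})(y)+\mathsf d(x,y)\},\qquad \underline Q_h(x)=\max_{y\in C_h}\{(B_h\underline V_{h+1})(y)-\mathsf d(x,y)\}, \tag{2.1}$$

with $\overline V_h=\mathsf A_h^\pi\overline Q_h$ and $\underline V_h=\mathsf A_h^\pi\underline Q_h$. Let $\underline J,J,\overline J$ be the $\nu$-averages of $\underline V_1,V_1^\pi,\overline V_1$.

BW's Theorem 3.2 shows that $[\underline J,\overline J]$ is exactly the set of values of 1-Lipschitz $Q$-sequences satisfying the Bellman equations on the sets $C_h$. In particular, it contains $J$.

**Assumption 2.2 (One-step standardness).** Each measure $m$ among $\rho_1$ and the $K_h(\cdot\mid x)$ satisfies
$$m(B(y,t))\ge(\gamma t)^d\qquad\text{for all }y\in\operatorname{supp}m,\quad 0<t\le1.$$

**Assumption 2.3 (Lipschitz logged dynamics).** For all $h<H$ and $x,x'\in\mathcal X$,
$$W_p\big(K_h(\cdot\mid x),K_h(\cdot\mid x')\big)\le\kappa\,\mathsf d(x,x').$$

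For $p=1$, this is the transition condition in BW's Assumption C.1, applied to the next state–action pair.

Fix $d\ge1$, $p\in[1,\infty]$, $\kappa>0$ and $0<\gamma\le1/16$. Let $\mathcal M_H$ be the class of models satisfying Assumptions 2.1–2.3, and define
$$\mathfrak R_{n,H}=\inf_{\hat l,\hat u}\ \sup_{\mathcal M_H}\ \mathbb E\big[|\hat l-\underline J|+|\hat u-\overline J|\big].$$

Constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,p,\kappa,\gamma)$ when $p<\infty$. When $p=\infty$, they may also depend on $H$. We abbreviate $b_h=\beta_h+2$ and note that $b_h\ge h+2$.

## 3. The Sharp Endpoint Rate

**Theorem 3.1 (Minimax rate).** *For all $n\ge3$ and $H\ge1$,*
$$\mathfrak R_{n,H}\asymp\psi_{n,H}.$$
*The lower bound persists if the transitions, behavior policy and supports are revealed and the learner is promised that $\underline J=\overline J$.*

*Proof.* Combine Theorems 5.1 and 5.2. □

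**Corollary 3.2 (Doubly exponential sample size).** *Let $p<\infty$ and $h^\star=\log_\lambda\log n$. Then*
$$(H-h^\star)_+\lesssim\mathfrak R_{n,H}\lesssim(H-h^\star)_++1.$$
*In particular, $\mathfrak R_{n,H}\asymp H$ whenever $n\le\exp(\lambda^{H/2})$. For $p=1$ and fixed $H$, the risk has order $(\ell_n/n)^{1/((d+1)^H+1)}$.*

*Proof.* We have $\lambda^h\le b_h\le(p+2)\lambda^h$ and $1\le\ell_n\le\sqrt n$. Each term of (1.2) with $h\ge h^\star$ therefore lies in $[e^{-1},1]$. A term with $h<h^\star$ is at most $\exp\{-\lambda^{h^\star-h}/(2p+4)\}$, and these terms have bounded sum. For fixed $H$, the last term dominates. □

Error of order $H$ is achievable without data. Thus $n$ trajectories give bounded worst-case error only up to horizon $\log_\lambda\log n+O(1)$.

*Remark 3.3 (Relation to the conditional rate).* Theorem 3.1 does not contradict BW's Corollary 6.2. It shows that, for $H\ge2$, the rate hypotheses of that corollary cannot hold uniformly on $\mathcal M_H$ with $n_h$ proportional to $n$. If each stage could instead be sampled from a standard law with support $C_h$, the argument of Appendix D.1 would give error $O(H(\log(nH)/n)^{1/(d+2)})$.

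## 4. Geometry of Logged Supports

**Theorem 4.1 (Propagation of mass).** *Under Assumptions 2.2 and 2.3, there is a constant $c_0\in(0,1]$ such that*
$$\rho_h(B(y,t))\ge(c_0t)^{\beta_h}\qquad\text{for all }h\le H,\ y\in C_h,\ 0<t\le1.$$

*Proof sketch; full proof in Appendix A.* Moving mass $t^d$ through distance $t$ costs $t^{1+d/p}=t^\lambda$ in $W_p$. If one predecessor gives a ball mass of order $t^d$, then so does every predecessor within distance of order $t^\lambda$. This yields (1.1). □

**Example 4.2 (Folding an interval).** Let $S_1,U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and set
$$S_{h+1}=\max\{U_h,\sqrt{S_h}-U_h\}.$$
Given $S_h=s$, this folds $[0,w]$ onto $[w,2w]$, where $w=\sqrt s/2$. The next state has density between 1 and 2 on $[w,1]$. Its law is stochastically increasing in $s$ with mean $1/2+s/4$, so the kernel contracts $W_1$ by the factor $1/4$. Nevertheless,
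$$\mathbb P(S_{h+1}\le t)\le2t\,\mathbb P(S_h\le4t^2),\qquad\text{so}\qquad \mathbb P(S_h\le t)\le(4t)^{2^h-1}.$$

We now place such folds on both sides of a support hole. Write $s^1$ for the first coordinate of $s$. Define a center, two flanks and an initial law by
$$G=[-\tfrac18,\tfrac18]^d,\qquad F=\{s\in\mathcal S:|s^1|\ge\tfrac12\},\qquad \nu=\tfrac12\mathrm{Unif}(G)+\tfrac12\mathrm{Unif}(F).$$
For $d\ge2$, use the sites $z_j^\pm=(\pm\frac12,\frac1{4j},0,\dots,0)$, $j\ge1$. For $d=1$, use only $z_1^\pm=\pm\frac12$. Put
$$\delta_j(s)=\min_\pm\|s-z_j^\pm\|,\qquad \kappa_0=\frac{\min\{\kappa,1\}}8,\qquad \bar w_j=\frac{\kappa_0}{32j^2}.$$
The sets $N_j=\{\delta_j\le1/(32j^2)\}$ are pairwise disjoint and miss $G$. Moreover, $\nu(\delta_j\le t)=t^d$ for $t\le1/(32j^2)$.

**Definition 4.3 (Folding chain).** Set
$$w_j(s,0)=\min\{\bar w_j,(\kappa_0\delta_j(s))^{1/\lambda}\},\qquad w_j(s,1)=\bar w_j.$$
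At every stage, the transition law has density
$$\frac{dP(\cdot\mid x)}{d\nu}(u)=\begin{cases}0,&\delta_j(u)<w_j(x)\text{ for some }j,\\ 2,&w_j(x)\le\delta_j(u)<2^{1/d}w_j(x)\text{ for some }j,\\ 1,&\text{otherwise.}\end{cases}$$
The behavior policy is $\mu(1\mid s)=\frac12\min\{1,(4|s^1|-1)_+\}$. It takes action 0 on $G$ and randomizes uniformly on $F$. The target always takes action 1. We write $P_\star$ for the law $P(\cdot\mid s,1)$, which does not depend on $s$.

The chain depends on neither $n$ nor $H$. Each transition law is within total variation $\sum_j\bar w_j^d<1/100$ of $\nu$, so the chain mixes rapidly under every policy.

**Theorem 4.4 (Sharpness on the folding chain).** *The folding chain satisfies Assumptions 2.2 and 2.3. At every stage its support is*
$$C_\star=(G\times\{0\})\cup(F\times\mathcal A).$$
*There is a constant $D\ge1$ such that, under the behavior policy,*
$$\mathbb P(\delta_j(S_h)\le t)\le(Dt)^{\beta_h}\qquad\text{for all }j,\ h\le H,\ 0<t<\bar w_j/D. \tag{4.1}$$

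*Proof sketch; full proof in Appendix B.* Changing a fold radius from $w$ to $w'$ costs at most $2|w^\lambda-w'^\lambda|$ in $W_p$. Reaching $\{\delta_j\le t\}$ requires $w_j\le t$, and hence a predecessor in $\{\delta_j\le t^\lambda/\kappa_0\}$. □

## 5. Minimax Lower Bound and Endpoint Estimation

The target spends half its time in the hole $G\times\{1\}$. We choose rewards for which two sites determine the value throughout this hole.

**Theorem 5.1 (Lower bound at zero width).** *For every $n\ge3$ and $H\ge1$, there are a number $\Delta\asymp\psi_{n,H}$ and a finite family $\mathcal F\subset\mathcal M_H$ with the following properties.*

1. *Every member uses the folding chain and has $\underline J=J=\overline J$.*
2. *Every estimator $\hat J$ satisfies $\mathbb P(|\hat J-J|\ge\Delta)\ge0.45$ in some member.*
3. *Every interval with coverage at least $3/4$ for $J$ throughout $\mathcal F$ has length at least $2\Delta$ with probability at least $0.4$ in some member.*

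*Proof sketch; full proof in Appendix C.* A reward bump of radius and height $t$ at one site shifts the identified value on $G$ by order $t$. By (4.1), the data carry information of order at most $n(Dt)^{b_h}$ about it. When $d\ge2$, hiding the site among many candidates contributes the logarithm. The information bounds are summable over $h$, so all stages can be perturbed at once. □

**Theorem 5.2 (Matching upper bound).** *There are estimators with expected endpoint error $\lesssim\psi_{n,H}$ uniformly on $\mathcal M_H$. For $d\ge2$, they need no knowledge of $(p,\kappa,\gamma)$ and satisfy $[\hat l,\hat u]\supseteq[\underline J,\overline J]$ with probability at least $1-1/n$.*

*Proof sketch; full proof in Appendix D.* Replace the support points in (2.1) by averages over dyadic cells, with confidence allowances. Theorem 4.1 supplies a well-populated cell near every support point, and the stagewise errors add. When $d=1$, the nearest observations on each side suffice, which removes the logarithm. □

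## 6. Control with Exact Population Certificates

BW's control envelopes replace $\mathsf A_h^\pi$ in (2.1) by maximization over actions. An action is *certifiably good at tolerance zero* if its lower envelope is at least every action's upper envelope at that state. Let $J^\star$ be the optimal value.

**Corollary 6.1 (Lower bound for policy learning).** *Every member of $\mathcal F$ also satisfies Assumption 2.1 with maximization in place of $\mathsf A^\pi$. At each stage and each state in $G\cup F$, the certifiably good actions at tolerance zero are exactly the optimal actions. Nevertheless, every rule mapping $n$ trajectories to a Markov policy $\hat\pi$ satisfies*
$$\mathbb P\big(J^\star-J^{\hat\pi}\ge\Delta/2\big)\ge0.45$$
*in some member of $\mathcal F$.*

The proof is in Appendix C.3.

*Remark 6.2 (Scope).* These are worst-case results, and particular dynamics can be much easier. For policy learning we prove only a lower bound. For $p=\infty$, we determine the rate in $n$ but not the dependence of the constant on $H$.

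## Impact Statement

A narrow population interval, known dynamics and fast mixing can together suggest that an offline conclusion is within statistical reach. Our example has all three properties and still requires an enormous sample. Analyses that extrapolate from a support boundary should account for the amount of data near the points they use.

## A. Proof of the Mass Propagation Theorem

Put $\eta=\gamma/(4\max\{1,\kappa\})$ and $M_h(t)=\inf_{y\in C_h}\rho_h(B(y,t))$. Fix $0<t\le1$, $x\in C_h$, $y\in\operatorname{supp}K_h(\cdot\mid x)$ and $x'\in B(x,(\eta t)^\lambda)$.

Let $(Y,Y')$ be an optimal coupling of $K_h(\cdot\mid x)$ and $K_h(\cdot\mid x')$. For finite $p$, Markov's inequality and $\lambda p=p+d$ give
$$\mathbb P(\mathsf d(Y,Y')>t/2)\le(2\kappa\eta)^p(\eta t)^d\le(\eta t)^d.$$
For $p=\infty$, this probability is zero. Standardness gives
$$\mathbb P(Y\in B(y,t/2))\ge(\gamma t/2)^d\ge2(\eta t)^d.$$
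Hence $K_h(B(y,t)\mid x')\ge(\eta t)^d$. Integrating over $x'$ yields

$$\rho_{h+1}(B(y,t))\ge(\eta t)^d\,\rho_h\big(B(x,(\eta t)^\lambda)\big)>0. \tag{A.1}$$

In particular, every such $y$ belongs to $C_{h+1}$. The closure of the set of these points has full $\rho_{h+1}$-measure, so it equals $C_{h+1}$. The mass of a closed ball is upper semicontinuous in its center, and therefore
$$M_{h+1}(t)\ge(\eta t)^dM_h((\eta t)^\lambda).$$

Let $\sigma_1=1$ and $\sigma_{h+1}=1+\sigma_h/\lambda$. We claim that $M_h(t)\ge(\eta^{\sigma_h}t)^{\beta_h}$. The case $h=1$ follows from Assumption 2.2, and the induction step is
$$M_{h+1}(t)\ge(\eta t)^d(\eta^{\sigma_{h+1}}t)^{\lambda\beta_h}\ge(\eta^{\sigma_{h+1}}t)^{\beta_{h+1}}.$$
Finally, $\sigma_h\le\min\{h,1+p/d\}$. Take $c_0=\eta^{1+p/d}$ for finite $p$ and $c_0=\eta^H$ otherwise. □

## B. Analysis of the Folding Chain

### B.1. Wasserstein Regularity

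Draw $U\sim\nu$. If $0<\delta_j(U)<w_j(x)$, move $U$ radially away from the nearer site $z_j^\pm$, to distance $(2w_j(x)^d-\delta_j(U)^d)^{1/d}$. Leave all other points fixed. Call the result $\Phi_x(U)$.

Conditionally on $U\in N_j$, the variable $Z=\delta_j(U)^d$ is uniform and independent of the side and the radial direction. With $m=w_j(x)^d$, the map reflects $Z\in(0,m)$ onto $(m,2m)$. Thus $\Phi_x(U)\sim P(\cdot\mid x)$.

The new radius is $\varrho_m(Z)=\max\{Z,2m-Z\}^{1/d}$. Almost everywhere,
$$0\le\partial_m\varrho_m(z)\le\tfrac2d\,m^{1/d-1}\mathbb 1\{z<m\}.$$
For $m'=w'^d\le m=w^d$, Minkowski's integral inequality gives
$$\|\varrho_m-\varrho_{m'}\|_{L^p(dz)}\le\frac2d\int_{m'}^m\xi^{1/d+1/p-1}\,d\xi=\frac2\lambda(w^\lambda-w'^\lambda).$$
Points move only within $F$, where $\mu$ is constant, so the next actions can be coupled to agree. Since $\nu(\delta_j^d\le z)=z$ on the relevant range,

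$$W_p\big(K(\cdot\mid x),K(\cdot\mid x')\big)\le2\sum_j|w_j(x)^\lambda-w_j(x')^\lambda|. \tag{B.1}$$

The function $w_j(s,0)^\lambda=\min\{\bar w_j^\lambda,\kappa_0\delta_j(s)\}$ is $\kappa_0$-Lipschitz and equals $\bar w_j^\lambda$ outside $N_j$. Hence at most two summands are nonzero. The right side of (B.1) is at most

$$\begin{cases}4\kappa_0\|s-s'\|,&a=a'=0,\\ 0,&a=a'=1,\\ 2\bar w_1=\kappa_0/16,&a\ne a'.\end{cases} \tag{B.2}$$

This proves Assumption 2.3, with constant at most $\min\{\kappa,1\}/2$.

### B.2. Standardness

Fix $x$ and $0<t\le1$, and abbreviate $w_j=w_j(x)$. If $s\in G$, then $B(s,t)\cap G$ contains a cube of side $t/4$, whose probability is $t^d/2$.

Every other point of $\operatorname{supp}P(\cdot\mid x)$ is a point $s\in F$ with $\delta_j(s)\ge w_j$ for all $j$. We show that every point with these two properties satisfies

$$P(B(s,t)\mid x)\ge(t/8)^d. \tag{B.3}$$

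The Lebesgue density of $\nu$ on $F$ is $2^{-d}$, so a cube of side $t/4$ in $F$ has $\nu$-mass $(t/8)^d$.

Suppose first that every set $\{\delta_j<w_j\}$ meeting $B(s,t/4)$ has $w_j\le t/4$. Then $\Phi_x$ moves points of $B(s,t/4)\cap F$ by at most $t/2$, and so keeps them in $B(s,t)$. The set $B(s,t/4)\cap F$ contains a cube of side $t/4$, proving (B.3).

Otherwise, some $j$ has $w_j>t/4$ and $w_j\le\delta_j(s)<2w_j$. Take the cube of side $t/4$ with corner $s$ that extends into $F$ and away from the nearer site in every coordinate. It lies in $\{w_j\le\delta_j\le3w_j\}\subset N_j$, where $dP/d\nu\ge1$. Again (B.3) follows.

Including the action probabilities gives Assumption 2.2 with $\gamma=1/16$. Setting all $w_j=0$ in this argument covers $\rho_1$.

### B.3. Supports and Boundary Mass

Clearly $C_1=C_\star$ and $C_h\subseteq C_\star$. Suppose $C_h=C_\star$. Given $s\in F$, choose $j$ with $s\in N_j$ if there is one, and $j=1$ otherwise. The predecessor $(z_j^+,0)\in C_h$ has $w_j=0$. By (B.3), its next-step support contains $(s,0)$ and $(s,1)$, and it also contains $G\times\{0\}$. By (A.1), $C_{h+1}=C_\star$.

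Fix $j$ and put $u_h(t)=\mathbb P(\delta_j(S_h)\le t)$. For $t<\bar w_j$, we have $u_1(t)=t^d$ and
$$P(\delta_j\le t\mid x)\le2t^d\,\mathbb 1\{w_j(x)\le t\}.$$
The indicator requires action 0 and $\delta_j(s)\le t^\lambda/\kappa_0$. A logged state satisfying the latter condition lies in $F$ almost surely, where action 0 has probability $1/2$. Therefore

$$u_{h+1}(t)\le t^d\,u_h(t^\lambda/\kappa_0). \tag{B.4}$$

For finite $p$, take $D=\kappa_0^{-p/d}$. If $t<\bar w_j/D$, then $t^\lambda/\kappa_0=(Dt)^\lambda/D\le t$. Induction in (B.4) gives
$$u_{h+1}(t)\le t^d(Dt)^{\lambda\beta_h}\le(Dt)^{\beta_{h+1}}.$$
For $p=\infty$, take $D=\kappa_0^{-H}$. Iterating (B.4) gives $u_h(t)\le\prod_{k=0}^{h-1}(t\kappa_0^{-k})^d\le(Dt)^{dh}$. This proves Theorem 4.4. □

## C. Proof of the Lower Bounds

### C.1. Rewards with Zero Identified Width

Define
$$t_h=\frac{\bar w_1}{8D}\Big(\frac{\ell_n}n\Big)^{1/b_h},\qquad \tau_h=\frac{t_h}2,\qquad \Delta=\frac12\sum_h\tau_h\asymp\psi_{n,H}.$$
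Let $m_h=\lceil(n/\log n)^{1/(2b_h)}\rceil$ for $d\ge2$, and $m_h=1$ for $d=1$. Then $\tau_h<1/8$. For $j\le m_h$,
$$\bar w_j\ge\tfrac14\bar w_1(\ell_n/n)^{1/b_h}=2Dt_h,$$
so (4.1) applies at radius $t_h$.

Write $[y]_u$ for $y$ clipped to $[-u,u]$, and set
$$\begin{aligned}f_h^0(s)&=[s^1]_{1/2-\tau_h},\\ f_{h,j}^+(s)&=\max\{f_h^0(s),\ \tfrac12+\tau_h-\|s-z_j^+\|\},\\ f_{h,j}^-(s)&=\min\{f_h^0(s),\ -\tfrac12-\tau_h+\|s-z_j^-\|\}.\end{aligned}$$
These functions are 1-Lipschitz and bounded in absolute value by $5/8$. On $F$, the difference $f^\pm_{h,j}-f_h^0$ has absolute value at most $t_h$ and vanishes outside $\{\delta_j<t_h\}$.

For $s\in G$, we have $\|s-z_j^\pm\|=\frac12\mp s^1$. Hence $f_h^0(s)=s^1$ and $f^\pm_{h,j}(s)=s^1\pm\tau_h$ on $G$. For either choice $f=f_{h,j}^\pm$, direct substitution gives

$$f(z_j^+)-\|s-z_j^+\|=f(s)=f(z_j^-)+\|s-z_j^-\|,\qquad s\in G. \tag{C.1}$$

Rewards take values in $\{-1,1\}$ and are independent given the state–action path, with means $r_h(X_h)$. In all models, $r_h(s,0)=[s^1]_{1/8}$. The reference model has $r_h(\cdot,1)=f_h^0$. A member of $\mathcal F$ is specified by one sign and indices $j_h\le m_h$, and has $r_h(\cdot,1)=f^\pm_{h,j_h}$ with that sign at every stage.

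**Lemma C.1 (Closure and collapse).** *In each member of $\mathcal F$, the operator $B_h$ maps 1-Lipschitz state functions to 1-Lipschitz functions on $\mathcal X$. Both evaluation envelopes equal $Q_h^\pi$, and both control envelopes equal $Q_h^\star$, on $(G\cup F)\times\mathcal A$.*

*Proof.* Let $v$ be 1-Lipschitz and $g=B_hv$. The function $g(\cdot,1)=r_h(\cdot,1)+P_\star v$ is 1-Lipschitz.

For action 0, the function $Pv$ is constant on the slab $|s^1|\le1/4$. On each of the two remaining slabs, $r_h$ is constant and $Pv$ is $1/2$-Lipschitz by (B.2). Subdividing line segments shows that $g(\cdot,0)$ is 1-Lipschitz. Across actions, (B.2) gives
$$|g(s,0)-g(s',1)|\le\tfrac18+\tfrac58+\tfrac1{128}<1.$$
This proves the first claim. Both closure conditions follow, because $q(\cdot,1)$ and $\max_aq(\cdot,a)$ are 1-Lipschitz whenever $q$ is.

For the second claim, let $Q$ denote $Q^\pi$ or $Q^\star$ and argue backward in $h$. All transitions land in $G\cup F$, so the induction hypothesis makes both Bellman targets equal to $Q_h$. Since $Q_h$ is 1-Lipschitz, the envelopes bracket it everywhere and equal it on $C_\star$.

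The remaining points are $(s,1)$ with $s\in G$. The function $Q_h(\cdot,1)$ differs from $r_h(\cdot,1)$ by a constant. By (C.1), the support points $(z_{j_h}^+,1)$ and $(z_{j_h}^-,1)$ force equality for the lower and upper envelope, respectively. □

### C.2. Indistinguishability

Let $\mathbb P_0$ be the data law in the reference model. Let $\mathbb P_\pm$ be the mixture of the data laws with the given sign, over independent uniform indices $j_h\le m_h$.

**Lemma C.2 (Testing bound).** $\mathrm{TV}(\mathbb P_\pm,\mathbb P_0)\le1/20$.

*Proof.* Fix a sign. Let $\Lambda_{h,j}$ be the likelihood ratio of the stage-$h$ rewards for index $j$, and put $\Lambda_h=m_h^{-1}\sum_j\Lambda_{h,j}$. The state–action paths have the same law in all models, so $d\mathbb P_\pm/d\mathbb P_0=\prod_h\Lambda_h$. Under $\mathbb P_0$, the factors are independent with mean one given those paths. Jensen's inequality gives
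$$\mathrm{KL}(\mathbb P_\pm\|\mathbb P_0)\le\sum_h\log\mathbb E_\pm\Lambda_h=\sum_h\log\mathbb E_0\Lambda_h^2.$$

Fix $h$ and write $b=b_h$. Let $r$ be the reference reward mean and $e_j$ its perturbation for index $j$. For $\{-1,1\}$-valued rewards,
$$\mathbb E_0\Lambda_{h,j}\Lambda_{h,k}=\Big(1+\int\frac{e_je_k}{1-r^2}\,d\rho_h\Big)^n.$$
On $C_\star$, the $e_j$ have disjoint supports, so this equals 1 when $j\ne k$. When $j=k$, use $|r|\le1/2$, the probability $1/2$ of action 1, and (4.1). The integral is then at most
$$\tfrac43\cdot\tfrac12\,t_h^2(Dt_h)^{\beta_h}\le(Dt_h)^b.$$
With $\xi=16^{-b}\ell_n\ge n(Dt_h)^b$, we obtain
$$\mathbb E_0\Lambda_h^2-1\le\xi e^\xi/m_h.$$

For $d=1$, this is at most $2\cdot16^{-b}$. For $d\ge2$, we have $m_h\ge n^{1/(4b)}$ and $e^\xi\le n^{1/(8b)}$, so it is at most
$$16^{-b}(\log n)\,n^{-1/(8b)}\le3b\,16^{-b}.$$
Since $b_h\ge h+2$, the divergence is at most $\sum_{k\ge3}3k\,16^{-k}<1/200$. Pinsker's inequality completes the proof. □

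### C.3. Conclusions

*Proof of Theorem 5.1.* Theorem 4.4 and Lemma C.1 give $\mathcal F\subset\mathcal M_H$ and part 1.

Let $J_0$ be the target value in the reference model. Under every policy, the law of $S_h$ agrees with $\nu$ on $G$, which has mass $1/2$. Also $f^-_{h,j}\le f_h^0\le f^+_{h,j}$ everywhere, with gaps $\tau_h$ on $G$. Thus $J\ge J_0+\Delta$ in positive models and $J\le J_0-\Delta$ in negative models.

Lemma C.2 gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le0.1$, so
$$\mathbb P_+(\hat J<J_0)+\mathbb P_-(\hat J\ge J_0)\ge0.9.$$
One term is at least $0.45$, and the same holds for some component of that mixture. This proves part 2.

For part 3, work under $\mathbb P_+$. The interval meets $[J_0+\Delta,\infty)$ with probability at least $0.75$. It meets $(-\infty,J_0-\Delta]$ with probability at least $0.75-0.1$. It therefore meets both with probability at least $0.4$. □

*Proof of Corollary 6.1.* The population claims follow from Lemma C.1. On $G$, both actions have transition law $P_\star$, so $Q_h^\star(s,1)-Q_h^\star(s,0)=\pm\tau_h$. Put
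$$T=\sum_h\tau_h\int_G\hat\pi_h(0\mid s)\,\nu(ds).$$
The telescoping identity $J^\star-J^{\hat\pi}=\sum_h\mathbb E^{\hat\pi}[V_h^\star(S_h)-Q_h^\star(X_h)]$ shows that the regret is at least $T$ in positive models and at least $\Delta-T$ in negative models. Apply the preceding testing argument to the event $\{T\ge\Delta/2\}$. □

## D. Proof of the Upper Bound

It suffices to estimate $\overline J$, since negating the rewards exchanges the endpoints. At stage $h$, write
$$g=B_h\overline V_{h+1},\qquad \phi_x(y)=g(y)+\mathsf d(x,y),\qquad \epsilon_i=R_h^i+\overline V_{h+1}(S_{h+1}^i)-g(X_h^i).$$
The function $\phi_x$ is 2-Lipschitz, with minimum $\overline Q_h(x)$ over $C_h$. Hence $0\le\phi_x-\overline Q_h(x)\le6$ on $C_h$.

The oscillation of $\overline V_{h+1}$ is at most 3. Given the stage-$h$ pairs $X_h^i$, the $\epsilon_i$ are therefore independent and centered, each with range at most 5.

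### D.1. A Multiscale Estimator

For $k=0,\dots,\lceil\log_2n\rceil$, partition $\mathcal S$ into dyadic cubes of side $2^{1-k}$. A *cell* is one such cube paired with an action. There are at most $4(2n)^d$ cells. Let $n_I$ count the stage-$h$ observations in cell $I$, and set
$$\zeta_h=\log\{24n(2n)^dh(h+1)\},\qquad e_I=\min\{5,4\sqrt{\zeta_h/n_I}\}.$$
Define
$$(\hat T_hv)(x)=\min_{I:\,n_I\ge1}\Big\{e_I+\frac1{n_I}\sum_{i:\,X_h^i\in I}\big[R_h^i+v(S_{h+1}^i)+\mathsf d(x,X_h^i)\big]\Big\}.$$
Put $\hat V_{H+1}=0$, $\hat V_h=\mathsf A_h^\pi\hat T_h\hat V_{h+1}$ and $\hat u=\int\hat V_1\,d\nu$. Each $\hat T_h$ is monotone and nonexpansive in sup norm, so

$$|\hat u-\overline J|\le\sum_h\|\hat T_h\overline V_{h+1}-\overline Q_h\|_\infty. \tag{D.1}$$

Every summand is at most $6+5+5=16$ almost surely.

Let $\mathcal E_h$ be the event that both of the following hold:

- In every nonempty cell, the average of the $\epsilon_i$ has absolute value at most $e_I$.
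- Every cell with $n\rho_h(I)\ge8\zeta_h$ has $n_I\ge n\rho_h(I)/2$.

The Hoeffding and Chernoff inequalities give
$$\mathbb P(\mathcal E_h^c)\le12(2n)^de^{-\zeta_h}=\frac1{2nh(h+1)}.$$
On $\mathcal E_h$, we have $\hat T_h\overline V_{h+1}\ge\overline Q_h$. By monotonicity, $\hat u\ge\overline J$ with probability at least $1-1/(2n)$. Together with the symmetric statement for $\hat l$, this proves the coverage claim.

Put $t=(3/c_0)(\zeta_h/n)^{1/b_h}$ and suppose $t<1$. Then $t\ge3/n$, so some partition has side length in $[t,2t)$. Let $y$ minimize $\phi_x$ over $C_h$. The ball $B(y,t)$ meets at most $3^d$ cells of that partition. By Theorem 4.1, one of them satisfies
$$n\rho_h(I)\ge n(c_0t/3)^{\beta_h}\ge9\zeta_h/t^2.$$
On $\mathcal E_h$, this cell has $e_I\le2t$. All its points lie within $3t$ of $y$, so
$$0\le\hat T_h\overline V_{h+1}(x)-\overline Q_h(x)\le6t+2e_I\le10t.$$
If $t\ge1$, the almost-sure bound gives $16t$ instead.

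Finally, $\zeta_h\lesssim h\log n$ and $b_h\ge h+2$, so $t\lesssim(\log n/n)^{1/b_h}$ uniformly in $h$. The events $\mathcal E_h^c$ contribute at most $8/n$ to the expectation of (D.1). Thus, for every $d$,

$$\mathbb E|\hat u-\overline J|\lesssim\sum_h(\log n/n)^{1/b_h}. \tag{D.2}$$

### D.2. Removing the Logarithm in Dimension One

For $1\le y\le\min\{n,2H^2\}$,

$$\sum_h(y/n)^{1/b_h}\le2\sum_{h\ge H/2}(y/n)^{1/b_h}\lesssim\sum_hn^{-1/b_h}. \tag{D.3}$$

Indeed, the terms are nondecreasing in $h$, and $y^{1/b_h}\le(2H^2)^{2/H}$ is bounded for $h\ge H/2$. If $n<2H^2$, then (D.2) and (D.3) with $y=\log n$ suffice.

Otherwise, assign a separate batch of $m=\lfloor n/H\rfloor\ge n/(2H)$ trajectories to each stage. At stage $h$, put
$$t=(4/c_0)(H/m)^{1/b_h},\qquad N=\lceil H/t^2\rceil\le m.$$
For $x=(s,a)$, form the following groups from that stage's batch, breaking ties by index:

- for each action, its $N$ leftmost observations in $[s-t,\infty)$;
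- for each action, its $N$ rightmost observations in $(-\infty,s+t]$;
- the first $N$ observations of the batch.

Discard incomplete groups, so that between one and five remain. Let $\hat Q_h(x)$ be the smallest group average of $R_h^i+\hat V_{h+1}(S_{h+1}^i)+\mathsf d(x,X_h^i)$. Put $\hat V_h=\mathsf A_h^\pi\hat Q_h$ and $\hat u=\int\hat V_1\,d\nu$. We bound
$$E_h:=\sup_x\big(\mathbb E|\hat Q_h(x)-\overline Q_h(x)|^H\big)^{1/H},\qquad E_{H+1}=0.$$

*Approximation error.* The smallest group average of $\phi_x$ lies in $[\overline Q_h(x),\overline Q_h(x)+6]$. Suppose $t<1$. Let $y=(s_y,a_y)$ minimize $\phi_x$ over $C_h$, with $s_y\ge s$ by symmetry.

The expected number of observations in $B(y,t)$ is at least $m(c_0t)^{\beta_h}\ge64H/t^2\ge2N$. By Chernoff's inequality, the ball contains at least $N$ observations except with probability $e^{-8H/t^2}\le t^H$.

On that event, the first group for action $a_y$ is complete and lies in $[s-t,s_y+t]$. Every state $u$ in this interval satisfies $|u-s_y|+|u-s|\le|s_y-s|+2t$. Hence $\phi_x(u,a_y)\le\overline Q_h(x)+2t$. The approximation error therefore has $L^H$ norm at most $8t$. This bound is immediate when $t\ge1$.

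*Noise and propagated error.* Group membership depends only on the stage-$h$ pairs. By Hoeffding's inequality, each group's average of the $\epsilon_i$ has $L^H$ norm at most $c_1\sqrt{H/N}\le c_1t$, for a universal $c_1$.

The function $\hat V_{h+1}$ is independent of the current batch. Conditioning on that batch and applying Minkowski's inequality shows that each group's average of $\hat V_{h+1}-\overline V_{h+1}$ has $L^H$ norm at most $E_{h+1}$.

A maximum over five variables costs a factor $5^{1/H}$ in $L^H$. Therefore
$$E_h\le8t+5^{1/H}(c_1t+E_{h+1}).$$
Iteration costs a total factor of at most 5. By (D.3),
$$\mathbb E|\hat u-\overline J|\le E_1\lesssim\sum_h(2H^2/n)^{1/b_h}\lesssim\psi_{n,H}.$$
This completes the proof of Theorem 5.2. □

## E. Two Variants of the Lower Bound

**Rewards with slack.** Zero width in Lemma C.1 uses rewards of slope exactly one. Hardness of endpoint estimation does not require this. On the folding chain, compare the model with zero reward means to the models
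$$r_h(s,0)=0,\qquad r_h(s,1)=\tfrac12(t_h-\delta_{j_h}(s))_+.$$
Rewards and transitions are both $1/2$-Lipschitz, and the target policy is constant. These models therefore satisfy Assumption 2.1 and BW's primitive radius condition (C.5).

On $F\times\{1\}$, the lower envelope equals $r_h+P_\star\underline V_{h+1}$. For $s\in G$, support points with action 0 contribute at most $P_\star\underline V_{h+1}+\frac1{128}-1$ to $\underline Q_h(s,1)$. The nearer site is therefore optimal, and
$$\underline Q_h(s,1)=P_\star\underline V_{h+1}+\tfrac{t_h}2-\big(\tfrac12-|s^1|\big).$$
The same formula holds without $t_h/2$ in the zero-mean model. Thus $\underline J$ increases by at least $\frac14\sum_ht_h=\Delta$.

The proof of Lemma C.2 uses only the size and location of the perturbations and the bound $|r|\le1/2$, so it applies unchanged. The endpoint risk is again $\gtrsim\psi_{n,H}$.

**Total-variation smoothness.** Let $d\ge2$ and $p=d/(d-1)$, so that $\lambda=d$. In the coordinate $Z=\delta_j^d$, the density of a fold is $1-2\cdot\mathbb 1\{Z<w_j^d\}+\mathbb 1\{Z<2w_j^d\}$. Hence, by (B.2),
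$$\mathrm{TV}\big(P(\cdot\mid x),P(\cdot\mid x')\big)\le2\sum_j|w_j(x)^d-w_j(x')^d|\le4\kappa_0\,\mathsf d(x,x').$$
In dimension at least two, the doubly exponential lower bound therefore also holds for transitions that are Lipschitz in total variation, with risk of order $H$ for $n\le\exp(d^{H/2})$.
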